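\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ps}{\mathbb P_\star}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\title[Solution Clusters and the Critical Window]{Poisson Limits for Solution Clusters and the Critical Window of Random $K$-SAT with Growing Width}
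\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study random $K$-SAT on $N$ variables, with independent clauses on $K$ distinct variables, when $K\to\infty$ at an arbitrary rate. Clusters are counted by the largest number $Y$ of solutions at pairwise Hamming distance greater than $N/4$. For $\lambda>0$, we prove that $Y$ converges to $\Poi(\lambda)$ for some sequence of clause counts if and only if $NK^24^{-K}\to0$. In that range the clusters are subcubes with high probability, and the number of solutions is asymptotically compound Poisson in total variation. When $NK^24^{-K}$ has a positive finite limit, the critical law of $Y$ is Poisson with a lognormal mean. For every $K\to\infty$, the number of clauses at which satisfiability is lost fluctuates as $2^KG+(\ln2)K\sqrt{N/2}\,Z$, with $G$ standard Gumbel and $Z$ an independent standard normal variable. The center of this window is explicit when $NK^24^{-K}$ is bounded, and is given through the median otherwise.
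\end{abstract}
\maketitle

\section{Introduction}
How do the last solutions of a random $K$-SAT formula disappear? For very wide clauses they are isolated and vanish independently. For narrower clauses they form clusters, and the clusters share a weak bias toward the majority sign of each variable. Clustering changes the objects that should be counted. The common bias changes the law of their number.

Liu and Zhao~\cite{LZ} identified the scale $a_N=N2^{-K}$ of the first effect. We show that the second is governed by
\[
 v_N=\tfrac12(\ln2)^2NK^24^{-K}.
\]
This parameter decides whether clusters obey a Poisson law, and it determines the shape of the satisfiability transition for every width tending to infinity.

\subsection{Background and related work}
For $K-\log_2N\to\infty$, Frieze and Wormald~\cite{FW} showed that the transition occurs at the first-moment bound, and Coja-Oghlan and Frieze~\cite{CF} obtained its Gumbel profile. For $K\ge(1/2+\theta)\log_2N$, Liu, Gao, and Xu~\cite{LGX} confined the transition to a window of $c\,2^K\sqrt N$ clauses, for any fixed $c,\theta>0$.

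The closest work is~\cite{LZ}. Its main theorem says that, when the solution count $X$ has mean tending to $\lambda\in(0,\infty)$, it converges to $\Poi(\lambda)$ exactly when $a_N\to0$. For $a_N\to a\in(0,\infty)$ that paper finds cubes of solutions around a planted assignment and asks for the law of $X$. For $a_N\to\infty$ it shows that the formula is already unsatisfiable with high probability at these clause counts. The transition then happens earlier, and is not described there.

For fixed width, the threshold density is $2^K\ln2-(1+\ln2)/2+o_K(1)$ by Coja-Oghlan and Panagiotou~\cite{CP}. Ding, Sly, and Sun~\cite{DSS} determined it for large $K$. For all $K\ge3$, Carenini~\cite{Car} proved its existence and Achlioptas and Vorobyev~\cite{AV} determined its value. The time at which satisfiability is lost has variance $\Theta_K(N)$~\cite{Wil,OAI}. These results keep $K$ fixed as $N\to\infty$, and we use none of them. The three terms of our centering~\eqref{eq:center} also occur in the large-$K$ cavity expansion of Mertens, M\'ezard, and Zecchina~\cite{MMZ}.

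Several of our tools have known origins. First-moment proofs of clustering and freezing appear in~\cite{DMMZ,AR}. Weighting solutions to cancel the majority bias is due to Achlioptas and Peres~\cite{AP}, and counting locally maximal solutions to~\cite{DB,KKKS}. Fixing a variable and treating the affected clauses as shorter random clauses underlies the estimates of~\cite{Car,OAI}. Lemma~\ref{lem:cavity} is an instance of the cavity method. He, Li, and Yang~\cite{HLY} combine a related recursion with overlap bounds that survive variable deletion, for the uniform measure on solutions.

\subsection{Results and proof strategy}
Assume $K\to\infty$. We prove that Poisson counting of clusters is possible exactly when $v_N\to0$, that is, when
\[
 K-\tfrac12\log_2N-\log_2\log_2N\longrightarrow+\infty .
\]
Thus the width required in~\cite{LZ} is halved when clusters replace solutions, and the new condition is again necessary. Throughout this range we also find the critical law of $X$. Below it the transition changes from Gumbel to Gaussian. We prove the Gaussian law, with its exact scale, however slowly $K$ grows.

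Section~\ref{sec:geometry} shows that near the transition the clusters are almost frozen and almost orthogonal. Section~\ref{sec:fluct} contains the main step. While many clusters remain, the logarithm of their number is, up to a small error and a term linear in the clause count, an explicit quadratic function of the literal degrees. The proof uses the Poincar\'e inequality and does not require the location of the threshold. Section~\ref{sec:extinction} follows the remaining clusters until they die. Section~\ref{sec:poisson} computes the centering and the cluster sizes and completes the proofs.

\section{Model and main results}\label{sec:model}
\subsection{The clause process and its normalization}
Throughout, $K=K(N)\le N$ and $K\to\infty$. Let $c_1,c_2,\ldots$ be independent clauses, each with a uniform set of $K$ variables and uniform signs. Let $S_M\subseteq\{\pm1\}^N$ be the solution set of the first $M$ clauses. For $S\subseteq\{\pm1\}^N$, let $Y(S)$ be the largest size of a subset of $S$ with all pairwise Hamming distances greater than $N/4$. Put
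\[
 X_M=|S_M|,\qquad Y_M=Y(S_M),\qquad T=\min\{M:S_M=\emptyset\}.
\]
We call $Y_M$ the \emph{number of clusters}. Lemma~\ref{lem:regular} justifies the name: near the transition, with high probability, the solutions split into $Y_M$ classes of diameter $o(N)$ at mutual distance $N/2+o(N)$.

Write $p=2^{-K}$, $q=1-p$, and
\begin{equation}\label{eq:center}
 m_N=N\left(2^K\ln2-\frac{1+\ln2}2-\frac{\ln2+2(\ln2)^2}{8}\,K^22^{-K}\right).
\end{equation}
Our critical normalization of $M=M(N)$ is
\begin{equation}\label{eq:critical}
 p(m_N-M)\longrightarrow\ln\lambda,\qquad\lambda\in(0,\infty).
\end{equation}
Let $Z$ be standard normal, and let $G$ be independent of $Z$ with $\PP(G\le x)=\exp(-e^{-x})$. All statements also hold along subsequences of $N$.

\subsection{Statements}
\begin{theorem}[Width criterion]\label{thm:criterion}
Let $K\to\infty$ and $\lambda\in(0,\infty)$. The following are equivalent:
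\begin{enumerate}
\item $v_N\to0$;
\item $Y_M\Rightarrow\Poi(\lambda)$ for some sequence $M=M(N)$.
\end{enumerate}
If $v_N\to0$ and~\eqref{eq:critical} holds, then $Y_M\Rightarrow\Poi(\lambda)$, the set $S_M$ is a disjoint union of $Y_M$ subcubes with high probability, and
\begin{equation}\label{eq:compound}
 \TV\Bigl(\calL(X_M),\ \calL\Bigl(\sum_{j=1}^{\Lambda}2^{D_j}\Bigr)\Bigr)\longrightarrow0,
\end{equation}
where $\Lambda\sim\Poi(\lambda)$ and $D_1,D_2,\ldots\sim\Poi(a_N/2)$ are independent.
\end{theorem}

\begin{theorem}[Finite boundary]\label{thm:boundary}
If $K\to\infty$, $v_N\to v\in[0,\infty)$, and~\eqref{eq:critical} holds, then $Y_M$ converges to the mixed Poisson law with random mean $\lambda e^{\sqrt vZ}$.
\end{theorem}

\begin{theorem}[Critical window]\label{thm:window}
Let $K\to\infty$, and put $\widetilde m_N=\med(T)-2^K\med(G+\sqrt{v_N}Z)$. Then
\begin{equation}\label{eq:window}
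 \sup_M\Bigl|\PP(S_M=\emptyset)-\PP\bigl(G+\sqrt{v_N}Z\le p(M-\widetilde m_N)\bigr)\Bigr|\longrightarrow0 .
\end{equation}
If $v_N$ is bounded, $\widetilde m_N$ may be replaced by $m_N$. In particular,
\[
 \frac{T-m_N}{2^K}\Rightarrow G\quad\text{if }v_N\to0,\qquad
 \frac{T-\med(T)}{(\ln2)K\sqrt{N/2}}\Rightarrow Z\quad\text{if }v_N\to\infty .
\]
\end{theorem}

\begin{theorem}[Coexistence]\label{thm:coexist}
Let $K\to\infty$. There is a sequence $M$ with $\liminf\PP(Y_M=0)>0$ and $\liminf\PP(Y_M=1)>0$ if and only if $v_N$ is bounded.
\end{theorem}

Theorem~\ref{thm:criterion} allows $a_N$ to be as large as $o(\sqrt N/\ln N)$. If $a_N\to a<\infty$ and $\E X_M\to\lambda_0\in(0,\infty)$, then~\eqref{eq:critical} holds with $\lambda=\lambda_0e^{-a/2}$. This special case of~\eqref{eq:compound} is the boundary law asked for in~\cite{LZ}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
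\toprule
Regime & Cluster count & Window width & Profile\\\midrule
$v_N\to0$ & Poisson & $2^K$ & Gumbel\\
$v_N\to v\in(0,\infty)$ & Poisson--lognormal & $2^K$ & $G+\sqrt vZ$\\
$v_N\to\infty$ & $\sup_M\PP(Y_M=1)\to0$ & $K\sqrt N$ & Gaussian\\\bottomrule
\end{tabular}
\smallskip
\caption{The three regimes for $K\to\infty$. In the middle row, $K=\frac12\log_2N+\log_2\log_2N+O(1)$.}
\end{table}

\subsection{Conventions}
The case $a_N\to0$ follows quickly from~\cite{LZ} and is treated in Section~\ref{sec:completion}. Until then we assume
\begin{equation}\label{eq:standing}
 K\to\infty,\qquad \inf_N Np>0 .
\end{equation}
Thus $K\le\log_2N+O(1)$ and $1/N=O(p)$. Inequalities are asserted for large $N$, and $C$ is a constant that may change from line to line. Put
\[
 \delta=p^{0.9},\quad \eta=p^{0.4},\quad L=N^{10},\quad
 t_0=\frac{N(\ln2-\delta)}p,\quad t_*=\frac{N\ln2}p .
\]
Since $\delta N=\Omega(N^{0.1})$, the quantity $e^{-\delta N}$ is smaller than every fixed power of $1/N$.

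Let $\Pi_t$ be a rate-one Poisson process independent of the clauses. The \emph{formula at time $t$} consists of the first $\Pi_t$ clauses. Its solution set is $S(t)$, and $Y(t)=Y(S(t))$. Disjoint families of clauses contribute independent Poisson numbers of clauses to this formula. We call their means \emph{intensities}.

\section{Cluster geometry across Hamming distances}\label{sec:geometry}
\subsection{Exact identities}
Identify a clause with its sign vector $c\in\{0,\pm1\}^N$, and write $\E_c$ for the average over a uniform clause. The indicator that $\sigma$ falsifies $c$, and its part of degree at least two in the signs, are
\[
 I(\sigma,c)=p\prod_i(1-c_i\sigma_i),\qquad I_2(\sigma,c)=I(\sigma,c)-p+p\,\sigma\cdot c .
\]
Under $\E_c$, the function $I_2$ is orthogonal to constants and to linear functions of $c$, and $\E_c(c\cdot y)^2=K|y|^2/N$. Let $\sigma,\tau$ have distance $h=xN$ and \emph{overlap} $R=\sigma\cdot\tau/N=1-2x$. With $\rho(h)=\binom{N-h}K/\binom NK$,
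\begin{align}
 \E_cI(\sigma,c)I(\tau,c)&=p\rho(h)\le p(1-x)^K=p^2(1+R)^K,\label{eq:pair}\\
 \E_cI_2(\sigma,c)I_2(\tau,c)&=p\rho(h)-p^2-p^2KR.\label{eq:pair2}
\end{align}
If $|R|\le1/K$, the right side of~\eqref{eq:pair2} is at most $p^2K^2R^2$. A pair is \emph{central} if $|R|\le\eta/2$.

\begin{lemma}[Shell exponent]\label{lem:entropy}
Let $H$ be binary entropy in natural units, and put $g(x)=H(x)-(1-(1-x)^K)\ln2$. Then $g\le ep$ on $[0,\delta]$, and $g(x)\le-10\delta$ whenever $x\ge\delta$ and $|1-2x|\ge\eta/2$.
\end{lemma}
\begin{proof}
Use $H(x)\le x\ln(e/x)$ and $1-(1-x)^K\ge Kx-K^2x^2/2$. For $x\le K^{-2}$ these give $g(x)\le x\ln(e^2p/x)$. This is at most $ep$, and at most $-10\delta$ if $x\ge\delta$. For $K^{-2}\le x\le1/K$ they give $g(x)\le x(1+2\ln K-\frac12K\ln2)\le-K^{-2}$. For $1/K\le x\le0.1$ we have $g(x)\le H(0.1)-(1-e^{-1})\ln2<-0.1$.

For $x\ge0.1$, use $g(x)\le-R^2/2+(1-x)^K$ with $R=1-2x$. This is at most $-1/(2K^2)+0.9^K$ when $|R|\ge1/K$, and at most $-\eta^2/8+ep$ when $\eta/2\le|R|\le1/K$. Both bounds are below $-10\delta$.
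\end{proof}

\subsection{Regular solution sets}
\begin{definition}
A coordinate is \emph{frozen} in a set of assignments if it is constant on that set. A set $S$ is \emph{regular} if it splits into classes such that each class has at most $2\delta N$ unfrozen coordinates, and points of different classes have overlap in $[-\eta,\eta]$.
\end{definition}
If $S$ is regular and $S'\subseteq S$, then $S'$ is regular, and $Y(S')$ is the number of classes of $S$ that meet $S'$.

\begin{lemma}\label{lem:regular}
Let $t\ge t_0$, and fix a set $B$ of at most $3\log_2N$ variables. With probability at least $1-e^{-\delta N}$, the clauses at time $t$ that avoid $B$ have a regular solution set in $\{\pm1\}^N$.
\end{lemma}
\begin{proof}
These clauses form a Poisson formula on $n=N-|B|$ variables, of intensity $t'\ge t(1-K|B|/N)\ge n(\ln2-2\delta)/p$. By monotonicity we may take $pt'=n(\ln2-2\delta)$. We first work on these $n$ variables.

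By~\eqref{eq:pair}, the expected number of pairs of solutions at distance $xn$ is at most
\[
 2^n\binom n{xn}e^{-pt'(2-(1-x)^K)}\le e^{n(g(x)+4\delta)}.
\]
So, except with probability $(n+1)e^{-6\delta n}$, every pair is central or has distance at most $\delta n$. The latter relation is then an equivalence relation, and it defines the classes.

Suppose that the class of $\sigma$ has more than $\delta n$ unfrozen coordinates. Add the difference sets between $\sigma$ and its classmates one at a time, until their union $A$ has size $h\in(\delta n,2\delta n]$. No clause of the formula meets $A$ in exactly one variable $i$ and has its only true literal under $\sigma$ at $i$. Indeed, some classmate differs from $\sigma$ at $i$ and nowhere outside $A$, and it would falsify such a clause. The excluded clauses have intensity at least
\[
 hpt'\frac Kn(1-2K\delta)\ge h(K\ln2-1).
\]
The expected number of pairs $(\sigma,A)$ with $|A|=h$ is therefore at most $e^{2\delta n}(en/h)^h(ep)^h\le e^{-5\delta n}$. Sum over $h$. Finally, restoring the coordinates of $B$ adds $o(\delta N)$ unfrozen coordinates and changes overlaps by $o(\eta)$.
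\end{proof}

\subsection{Existence of many clusters}
\begin{lemma}\label{lem:many}
With high probability, $Y(t_0)\ge e^{\delta N/5}$.
\end{lemma}
\begin{proof}
Let $\gamma=(1-p-Kp)^{-1}$. The weight $1-\gamma I_2(\sigma,c)$ is nonnegative, has mean one, and vanishes when $\sigma$ falsifies $c$. Let $V_\sigma$ be its product over the clauses at time $t_0$, and let $V=\sum_\sigma V_\sigma$. Then $\E V=2^N$, and by~\eqref{eq:pair2},
\[
 \E V_\sigma V_\tau=\exp\{t_0\gamma^2(p\rho(h)-p^2-p^2KR)\}.
\]
Since $Kp=o(\delta)$, we have $t_0\gamma^2p\le N(\ln2-\delta/2)$. The shell at distance $xN$ thus contributes at most
\[
 \exp\{N(g(x)-\tfrac12\delta(1-x)^K+Kp)\}
\]
to $4^{-N}\E V^2$. By Lemma~\ref{lem:entropy}, this is at most $e^{-\delta N/3}$ for every noncentral shell, including $x=0$. For a uniform pair, $\sqrt NR$ is subgaussian with parameter one. Hence the central shells contribute at most $\E e^{NpK^2R^2}\le(1-2pK^2)^{-1/2}=1+o(1)$.

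It follows that $2^{-N}V\to1$ in probability, and that with high probability the sum of $V_\sigma V_\tau$ over noncentral pairs is at most $4^Ne^{-\delta N/4}$. If $S(t_0)$ is regular, Cauchy--Schwarz over its classes bounds $V^2$ by $Y(t_0)$ times that sum.
\end{proof}

\section{Fluctuations of the cluster count}\label{sec:fluct}
Define
\[
 \varphi(S)=\ln\max\{L,Y(S)\},\qquad J(S,c)=\varphi(S)-\varphi(S\cap c),
\]
where $S\cap c$ is the set of points of $S$ that satisfy $c$. Thus $0\le J\le N$. We use the same notation when $c$ is a single literal $\ell$.

\subsection{Large losses}
When $K$ grows slowly, one clause may remove almost all clusters. We first show that such clauses are negligible in mean square.

\begin{lemma}\label{lem:tail}
Uniformly for $t_0\le t\le N/p$, the loss $J=J(S(t),c)$ satisfies $\E\,\E_c[J^2\ind_{\{J>2\}}]\le p^{10}$.
\end{lemma}
\begin{proof}
An \emph{$r$-pinned system} consists of $r$ literals on distinct variables, required to be true, together with a random formula. The formula has independent Poisson clause multiplicities. Their means are at most those at time $t$, with equality for clauses avoiding the pinned variables. For $r\le3\log_2N$, Lemma~\ref{lem:regular} shows that the solution set $S$ of the system is regular except with probability $e^{-\delta N}$. Put
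\[
 \chi(S)=\frac1N\sum_\ell J(S,\ell)^2,
\]
where $\ell$ runs over the literals on unpinned variables. Let $\chi_r\le2N^2$ be the supremum of $\E\chi(S)$ over $r$-pinned systems.

\emph{One clause.} Suppose $S$ is regular, and call a literal \emph{heavy} if $J(S,\ell)>2$. If there is a heavy literal, then $Y(S)>L$. Choose one point in each class, and let $y$ be their average. Regularity gives $|y|^2\le N(\eta+1/L)\le2\eta N$. A heavy literal on variable $i$ is true at less than a fraction $e^{-2}$ of the chosen points, so $y_i^2>(1-2e^{-2})^2>1/2$, and its negation is not heavy. Thus at most $4\eta N$ literals are heavy.

Let $c$ be uniform among all clauses, or among those containing a given literal on a pinned variable. By monotonicity, $J(S,c)\le J(S,\ell)$ for each literal $\ell$ of $c$. So $J(S,c)>2$ forces all literals of $c$ to be heavy. There are at least $K-1$ random literals. When they are exposed in any order, each is uniform on at least $N$ possibilities. Summing over the position of an unpinned literal, which we expose first, gives
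\begin{equation}\label{eq:heavy}
 \E_c[J^2\ind_{\{J>2\}}]\le K(4\eta)^{K-2}\chi(S)+N^2(2r/N)^{K-1}.
\end{equation}
The last term covers clauses with no unpinned variable. It is at most one, and it vanishes for $r=0$.

\emph{One literal.} Take an $r$-pinned system with $r\le2\log_2N$, and an unpinned literal $\ell$. Give the clauses containing $\neg\ell$ independent uniform marks in $[0,1]$. Let $S^{(s)}$ be the solution set after pinning $\ell$ and deleting the clauses with marks above $s$. Each $S^{(s)}$ comes from an $(r+1)$-pinned system, and $S^{(1)}=S\cap\ell$.

Setting $\ell$ true maps $S$ into $S^{(0)}$. Both sets lie in the solution set of the clauses avoiding all $r+1$ variables. When that set is regular, the map preserves its classes, so $Y(S)\le Y(S^{(0)})$. Except with probability $e^{-\delta N}$, therefore,
\[
 J(S,\ell)\le\varphi(S^{(0)})-\varphi(S^{(1)}).
\]
The right side is the sum of the jumps $J(S^{(s-)},c)$ as the marked clauses arrive. Their arrival rates are dominated by the uniform measure of total mass $D=K/p$ on the clauses containing $\neg\ell$. Split the sum into its compensator and a martingale. Cauchy--Schwarz for the first part and the martingale isometry for the second bound the second moment of the sum by
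\[
 2(D^2+D)\sup_s\E\,\E_cJ(S^{(s)},c)^2\le4D^2\bigl(6+K(4\eta)^{K-2}\chi_{r+1}\bigr),
\]
where we used~\eqref{eq:heavy}. Since $D^2K(4\eta)^{K-2}\to0$, summing over $\ell$ yields
\[
 \chi_r\le50D^2+\tfrac12\chi_{r+1}.
\]
After $\lceil2\log_2N\rceil$ iterations we obtain $\chi_0\le100D^2+2$. Now~\eqref{eq:heavy} with $r=0$ bounds the required expectation by $K(4\eta)^{K-2}\chi_0+N^2e^{-\delta N}\le p^{10}$.
\end{proof}

\subsection{Two-variable marginals}
Let $\Delta=\sum_{j\le\Pi_t}c_j$, so that $\Delta_i$ is the number of positive occurrences of variable $i$ minus the number of negative ones. Let
\[
 \calE=\{S(t)\text{ is regular and }Y(t)\ge2L\}.
\]
For a nonempty regular set, $\av{\cdot}$ denotes the average over a uniform class and then a uniform point $\sigma$ of that class. Several points inside one bracket are sampled independently. Let $f_i$ be the fraction of classes in which $i$ is unfrozen.

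\begin{lemma}\label{lem:cavity}
Uniformly for $t_0\le t\le t_*$,
\[
 \E\bigl[\ind_\calE\bigl((\av{\sigma_1}-p\Delta_1)^2+\av{\sigma_1\sigma_2}^2+f_1^2\bigr)\bigr]\le Cp^{1.3}.
\]
\end{lemma}
\begin{proof}
Condition on the clauses avoiding $\{1,2\}$, whose solution set we call $S'$. Condition also on the number of other clauses and on their restrictions to $\{1,2\}$. The remainders of these clauses are independent uniform clauses of length $K-1$ or $K-2$ on the other $N-2$ variables.

We may assume that $S'$ is regular, that each of the four literals on $\{1,2\}$ occurs within $p^{-0.55}$ of $tK/(2N)$ times, and that at most $p^{-0.1}$ clauses contain both variables. Indeed, the relevant Poisson means are $O(K/p)$ and $O(K^2)$, so these conditions fail with probability $O(p^{10})$. As $\E(p\Delta_1)^4=O(1)$, their failure contributes $O(p^5)$. We may also assume $Y(S')\ge L$, since otherwise $\calE$ fails.

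For a family $\calG$ of remainders, put $z(\calG)=\prod_{c\in\calG}(1-2^{-|c|})$, where $|c|$ is the length. We have $|\calG|=O(K/p)$. Since $e^{-ptK/N}\sim p$, the remainders attached to any one of the four literals have $z(\calG)=\Theta(p)$. In particular $z(\calG)=\Omega(p^4)$ for every $\calG$.

Fix a representative of each class of $S'$. Let $\zeta^-(\calG)$ be the fraction of classes whose representative satisfies $\calG$. Let $\zeta^+(\calG)$ be the fraction of classes for which no clause of $\calG$ is false on the whole class. Under either rule, a remainder of length $k$ rejects a given class with probability $2^{-k}(1-O(K\delta))$. It rejects two given classes with probability at most $4^{-k}(1+O(K\eta))$. Multiply over $\calG$. A class passes with probability $z(\calG)(1+O(K^2\delta))$, and two distinct classes pass with at most $1+O(K^2p\eta)$ times the product of their probabilities. Consequently
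\begin{equation}\label{eq:zeta}
 \E\left(\frac{\zeta^\pm(\calG)}{z(\calG)}-1\right)^2
 \le C\left(K^4\delta^2+K^2p\eta+\frac1{Lp^4}\right)\le p^{1.3}.
\end{equation}

For $s\in\{\pm1\}^2$, let $\calG_s$ consist of the remainders of the clauses not satisfied by $(\sigma_1,\sigma_2)=s$. Let $d_i$ be the degree of variable $i$, and put $z=(1-2p)^{(d_1+d_2)/2}$. The literal on $i$ that is false under $s$ occurs $(d_i-s_i\Delta_i)/2$ times. Our degree assumptions therefore give
\[
 \frac{z(\calG_s)}z=1+ps_1\Delta_1+ps_2\Delta_2+O(p^{0.9}),\qquad
 \frac{z(\calG_s\cup\calG_{s'})}z=O(p)\quad(s\ne s').
\]
Let $\zeta_s$ be the fraction of classes of $S'$ that contain a point of $S(t)$ with $(\sigma_1,\sigma_2)=s$. Let $\zeta_*$ be the fraction counted for more than one $s$. The classes of $S'$ are invariant under flips of coordinates $1$ and $2$, so
\[
 \zeta^-(\calG_s)\le\zeta_s\le\zeta^+(\calG_s),\qquad
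 \zeta_*\le\sum_{s\ne s'}\zeta^+(\calG_s\cup\calG_{s'}).
\]
By~\eqref{eq:zeta}, the error
\[
 \varepsilon=\frac{\zeta_*}z+\sum_s\Bigl|\frac{\zeta_s}z-1-ps_1\Delta_1-ps_2\Delta_2\Bigr|
\]
has $\E\varepsilon^2\le Cp^{1.3}$. On $\calE$, the fraction $\zeta=Y(t)/Y(S')$ satisfies
\[
 \zeta=z(4+O(\varepsilon)),\qquad
 \zeta\av{\ind_{\{(\sigma_1,\sigma_2)=s\}}}=\zeta_s+O(\zeta_*),\qquad \zeta f_1\le\zeta_* .
\]
Hence $|\av{\sigma_1}-p\Delta_1|+|\av{\sigma_1\sigma_2}|+f_1\le C\varepsilon$ when $\varepsilon$ is below a small constant. The same bound holds otherwise, because its left side is at most $4$.
\end{proof}

\subsection{The quadratic approximation}
Put
\[
 Q=p^2\sum_{i<j\le\Pi_t}c_i\cdot c_j,\qquad b=K\sqrt{Np}.
\]
Then $\E Q=0$, and $\Var Q=p^4t^2K^2/(2N)\sim v_N$ for $t_0\le t\le t_*$.

\begin{proposition}\label{prop:quadratic}
There is a deterministic $t_1\in[t_0,t_*]$ with the following properties. At time $t_1$, with high probability, $\calE$ holds and $\ln Y(t_1)\le\ln(2L)+4b$. With $\alpha_N=pt_1+\ln(2L)+2b$,
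\begin{equation}\label{eq:quadratic}
 \ln Y(t_1)+p\Pi_{t_1}=\alpha_N+Q+o_\PP(1+\sqrt{v_N}),
 \qquad Q/\sqrt{v_N}\Rightarrow Z .
\end{equation}
\end{proposition}
\begin{proof}
For $t\in[t_0,t_*]$, let $\Psi=\varphi(S(t))+p\Pi_t-Q$. The Poisson Poincar\'e inequality~\cite[Theorem~18.7]{LP} bounds the variance of a square-integrable function of the formula by $t$ times the mean square change caused by adding a uniform clause. Thus
\begin{equation}\label{eq:poincare}
 \Var\Psi\le t\,\E\,\E_c\bigl(J-p+p^2c\cdot\Delta\bigr)^2,\qquad J=J(S(t),c).
\end{equation}

\emph{The effect of one clause.} Suppose $S$ is regular and $Y(S)>L$. Let $\kappa(c)$ be the fraction of classes removed by $c$, and let $\bar\kappa(c)=\av{I(\sigma,c)}\ge\kappa(c)$. Three points with pairwise overlaps at most $\eta$ all agree on at most $(1+3\eta)N/4$ coordinates. Together with~\eqref{eq:pair}, this gives
\begin{equation}\label{eq:kappamoments}
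 \E_c\bar\kappa=p,\qquad \E_c\bar\kappa^2\le2p^2,\qquad \E_c\bar\kappa^3\le2p^3 .
\end{equation}
Here and below, samples falling in a common class contribute $O(p/L)$. We have $J\le-\ln(1-\kappa)$, with equality if $Y(S)\ge2L$ and $\kappa\le1/2$. Treating $\kappa\le1/2$ and $\kappa>1/2$ separately, we get
\begin{align}
 J-\kappa&\le8\kappa^2+J\ind_{\{J>2\}},\label{eq:Jupper}\\
 |J-\kappa|&\le8\kappa^2+J\ind_{\{J>2\}}\qquad\text{if }Y(S)\ge2L.\label{eq:Jboth}
\end{align}
By~\eqref{eq:kappamoments},~\eqref{eq:Jboth}, and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:err1}
 \E[\ind_\calE\,\E_c(J-\kappa)^2]\le Cp^3 .
\end{equation}

Next, $\bar\kappa-\kappa$ is the probability that the sampled point falsifies $c$ and that $c$ meets the unfrozen set of its class. Consider two points in different classes, with unfrozen sets $U,U'$. They both falsify $c$ with probability at most $2p^2$. Given this, the variables of $c$ form a uniform $K$-subset of their agreement set, which has size at least $N/3$. So $c$ meets both $U$ and $U'$ with conditional probability $O(K|U\cap U'|/N+K^2\delta^2)$. Since $\av{|U\cap U'|}=\sum_if_i^2$, Lemma~\ref{lem:cavity} and symmetry yield
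\begin{equation}\label{eq:err2}
 \E[\ind_\calE\,\E_c(\bar\kappa-\kappa)^2]\le Cp^2(Kp^{1.3}+K^2\delta^2)+p/L\le Cp^3 .
\end{equation}

Finally, $\bar\kappa-p+p^2c\cdot\Delta=\av{I_2(\sigma,c)}-p\,c\cdot(\av\sigma-p\Delta)$. By orthogonality and~\eqref{eq:pair2}, its mean square over $c$ is at most
\begin{equation}\label{eq:err3}
 p^2K^2\av{R^2}+\frac pL+\frac{p^2K}N\sum_i(\av{\sigma_i}-p\Delta_i)^2 .
\end{equation}
Here $\av{R^2}=N^{-1}+N^{-2}\sum_{i\ne j}\av{\sigma_i\sigma_j}^2$. By Lemma~\ref{lem:cavity}, the expectation of~\eqref{eq:err3} on $\calE$ is $O(p^3+p^2K^2/N)$.

Let $\pi=\PP(\calE^c)$. We claim that $\calE^c$ contributes $O(p^2\pi+p^3)$ to the expectation in~\eqref{eq:poincare}. For the term $J$, use~\eqref{eq:kappamoments},~\eqref{eq:Jupper}, and Lemmas~\ref{lem:regular} and~\ref{lem:tail}, noting that $J=0$ when $Y(t)\le L$. For the last term, write $\E_c(p^2c\cdot\Delta)^2=p^2A$ with $A=p^2K|\Delta|^2/N$. Then $A\ind_{\calE^c}\le\ind_{\calE^c}+A^2$ and $\E A^2=O(K^4p^2)$. Combining all these estimates with $t\le N/p$ gives
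\begin{equation}\label{eq:variance}
 \Var\Psi\le C(Np^2+K^2p+Np\,\pi).
\end{equation}

\emph{Choice of time.} The function $t\mapsto\E\varphi(S(t))$ is continuous. At $t_0$ it is at least $\delta N/6$, by Lemma~\ref{lem:many}. At $t_*$ it is at most $\ln L+1/L$, because $\E|S(t_*)|=1$. Since $\ln L+b=o(\delta N)$, it equals $\ln(2L)+2b$ at some $t_1$. At that time $\E\Psi=\alpha_N$.

If $p|\Pi_{t_1}-t_1|\le b$ and $|\Psi+Q-\alpha_N|\le b$, then $\varphi(S(t_1))$ lies in $[\ln(2L),\ln(2L)+4b]$. We have $b/p\ge K\sqrt{t_1}$. By the Poisson tail bound, Chebyshev's inequality, and~\eqref{eq:variance}, the probability that one of these two conditions or regularity fails is at most
\[
 2e^{-K^2/3}+\frac{2\Var\Psi+2\Var Q}{b^2}+e^{-\delta N}\le Cp+\frac{C\pi}{K^2}.
\]
This is an upper bound for $\pi$ itself, so $\pi=O(p)$ and the failure probability tends to zero. Now~\eqref{eq:variance} gives $\Var\Psi=O(v_N/K^2+K^2p)=o(1+v_N)$. This proves the first part of~\eqref{eq:quadratic}.

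\emph{The normal limit.} We use Hall's theorem~\cite[Theorem~1]{Hall}. Let $h$ be a symmetric kernel, allowed to depend on the sample size $n$, with $\E h(x,c_1)=0$ for all $x$. Put $h_2(x,y)=\E h(x,c_1)h(y,c_1)$. If $\E h_2^2+n^{-1}\E h^4=o((\E h^2)^2)$, then $\sum_{i<j\le n}h(c_i,c_j)$ is asymptotically normal with mean zero and variance $n^2\E h^2/2$. For $h(x,y)=x\cdot y$ we have
\[
 \E h^2=K^2/N,\qquad \E h^4=O(K^2/N),\qquad h_2=(K/N)h .
\]
The hypothesis holds when $n\sim t_*$. Conditioning on $\Pi_{t_1}$ completes the proof.
\end{proof}

\section{Extinction and the critical window}\label{sec:extinction}
\subsection{Independent survival}
\begin{lemma}\label{lem:death}
Let $S$ be a regular set with $y\to\infty$ classes, and impose $n$ independent uniform clauses. Suppose $K\delta pn\to0$ and $ye^{-pn}\to\mu\in(0,\infty)$. With high probability, each class is either left intact or removed entirely. The number of surviving classes converges to $\Poi(\mu)$. Given that it equals a fixed $r$, the set of survivors is asymptotically uniform in total variation.
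\end{lemma}
\begin{proof}
A clause is false on the whole of a given class with probability at least $p(1-2K\delta)$. If $j(c)$ is the number of its variables that are unfrozen in the class, it is false somewhere on the class with probability at most $p\,\E_c2^{j(c)}\le p(1+2\delta)^K$. Hence the expected numbers of intact classes and of surviving classes both tend to $\mu$. This proves the first assertion, and it suffices to follow one representative of each class.

By~\eqref{eq:pair}, a clause is falsified by at least one of $r$ given representatives with probability $rp+O_r(p^2)$. Since $np^2\to0$, all $r$ survive with probability $e^{-rpn}(1+o(1))$, uniformly in their choice. The Bonferroni inequalities then show that a given $r$-set is exactly the set of survivors with probability $e^{-rpn}(e^{-\mu}+o(1))$, again uniformly. Both remaining assertions follow.
\end{proof}

\subsection{The law of the extinction time}
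\begin{proposition}\label{prop:window}
Under~\eqref{eq:standing},
\[
 \sup_x\bigl|\PP(pT-\alpha_N\le x)-\PP(G+\sqrt{v_N}Z\le x)\bigr|\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
Pass to a subsequence on which $v_N$ converges in $[0,\infty]$ and one of the two cases below holds. Then $(G+\sqrt{v_N}Z)/(1+\sqrt{v_N})$ has a continuous limit law. It suffices to show that $(pT-\alpha_N)/(1+\sqrt{v_N})$ has the same limit. Put $b'=\ln(2L)+4b$ and
\[
 G_N=p(T-\Pi_{t_1})-\ln Y(t_1).
\]
By~\eqref{eq:quadratic}, $pT-\alpha_N=G_N+Q+o_\PP(1+\sqrt{v_N})$. The clauses after time $t_1$ are independent of the formula at that time.

Suppose first that $p\le N^{-0.45}$. Then $K\delta b'\to0$. Condition on a formula at time $t_1$ that satisfies $\calE$ and $\ln Y(t_1)\le b'$. Lemma~\ref{lem:death} with $n=\lfloor(\ln Y(t_1)+x)/p\rfloor$ shows that the conditional probability of $G_N\le x$ tends to $\exp(-e^{-x})$, uniformly over such formulas. Hence $(G_N,Q/\sqrt{v_N})\Rightarrow(G,Z)$, as required.

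Suppose now that $p>N^{-0.45}$. Then $\ln N+K\delta b'=o(\sqrt{v_N})$, and we need $G_N=o_\PP(\sqrt{v_N})$. After
\[
 n=\left\lceil\frac{\ln Y(t_1)+\ln N}{p(1-2K\delta)}\right\rceil
\]
further clauses, the expected number of surviving classes is at most $1/N$. So with high probability $G_N\le C(\ln N+K\delta b')$, and extinction occurs before $t_2=t_1+4b'/p\le N/p$.

For the lower bound, consider on $[t_1,t_2]$ the process
\[
 A_t=\varphi(S(t_1))-\varphi(S(t))-p(\Pi_t-\Pi_{t_1}),
\]
whose jumps are $J-p$. Let $r_t=\E_c[J^2\ind_{\{J>2\}}]+N^2\ind_{\{S(t)\text{ not regular}\}}$. Then $\E r_t=O(p^{10})$ by Lemmas~\ref{lem:regular} and~\ref{lem:tail}. By~\eqref{eq:kappamoments} and~\eqref{eq:Jupper}, both the drift $\E_cJ-p$ and the quadratic variation rate $\E_c(J-p)^2$ are at most $C(p^2+r_t)$. Doob's inequality gives $\E\sup_tA_t\le C(pb'+\sqrt{pb'})$. At the moment of extinction, $A_t=-G_N-\ln L$. Therefore $G_N\ge-\ln L-O_\PP(1+pb')$, which suffices.
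\end{proof}

\section{Local maxima and the Poisson criterion}\label{sec:poisson}
In Sections~\ref{sec:peaks}--\ref{sec:centering} we assume~\eqref{eq:standing} and $v_N\to v<\infty$, and we write $t=t_1$. In particular $p=O(1/(K\sqrt N))$ and $NKp^2\to0$.

\subsection{Peaks and leaders}\label{sec:peaks}
A \emph{blocker} of $i$ at $\sigma$ is a clause whose only true literal under $\sigma$ is on variable $i$. The direction $i$ is \emph{free} if it has no blocker in the formula. A \emph{peak} is a solution with $\sigma_i=+1$ in every free direction. A \emph{leader} is a peak with no lexicographically larger peak within distance $2\delta N$. Every connected component of the solution set contains a peak. If the solution set is regular, each class contains exactly one leader, namely its lexicographic maximum.

Weighting the formula law by $e^{s\Pi_t}$ changes the time to $te^s$ and multiplies the total mass by $e^{t(e^s-1)}$. Blockers of different directions form disjoint families. With $u_s=\exp(-pte^sK/N)$, it follows that
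\[
 w(s):=\E[e^{s\Pi_t}\#\{\text{peaks}\}]=2^Ne^{t(qe^s-1)}(1-u_s/2)^N .
\]
Write $w=w(p)$ and $u=u_p=e^{-\beta}$. Then $\beta=K\ln2+o(1)$, $u\sim p$, and
\begin{equation}\label{eq:logw}
 \ln w=N\ln2-\tfrac12tp^2-\tfrac12Nu+o(1).
\end{equation}

Let $\Ps$ be the joint law of a uniform assignment $\sigma$ and the formula at time $te^p$, conditioned on $\sigma$ being a peak. Let $n_i$ be the number of blockers of $i$. Under $\Ps$ the pairs $(\sigma_i,n_i)$ are independent. Each is a fair sign and a $\Poi(\beta)$ variable, conditioned not to equal $(-1,0)$. Given these pairs, the blockers are independent and uniform in their families, and clauses with at least two true literals retain their Poisson law. The number of free directions is binomial with parameters $N$ and $u/(2-u)$. Denote its mass function by $\pi_d$.

\begin{lemma}\label{lem:leaders}
Let $\theta_N=(\ln2)NK^2p^2/8$. Then $\Ps(\sigma\text{ is a leader})=e^{-\theta_N}+o(1)$. If $v=0$, then with high $\Ps$-probability no other peak is within distance $2\delta N$ of $\sigma$, and the component of $\sigma$ is the subcube spanned by its free directions.
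\end{lemma}
\begin{proof}
Let $\sigma^A$ be $\sigma$ with the coordinates in $A$ flipped, where $1\le|A|=h\le2\delta N$. Consider the clauses that are satisfied by $\sigma$ and whose literals outside $A$ are all false under $\sigma$. Call the number of variables of such a clause in $A$ its \emph{rank}.

If $\sigma$ and $\sigma^A$ are both peaks, two things hold. There is no clause of rank one. Also, the clauses of rank at least two cover $A$, because each $i\in A$ is blocked at whichever of $\sigma,\sigma^A$ has value $-1$ there. Before conditioning, these two events are independent of each other and of the blockers of directions outside $A$. The first has probability at most $e^{-h\beta(1-2K\delta)}\le(2p)^h$. Conditioning on the directions inside $A$ costs a factor at most $(1-u/2)^{-h}\le2^h$.

The clauses of rank $j$ on a given $j$-subset of $A$ have intensity at most $N(2K/N)^j$. The ranks in a cover sum to at least $h$. Markov's inequality with $y=\sqrt{N/(hK^2)}\ge1$ bounds the probability of a cover by
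\[
 y^{-h}\exp\Bigl\{N\sum_{j\ge2}\frac{(2Kyh/N)^j}{j!}\Bigr\}\le e^{4h}(hK^2/N)^{h/2}.
\]
Multiplying by $(4p)^h\binom Nh$ gives
\begin{equation}\label{eq:nearpeaks}
 \sum_{|A|=h}\Ps(\sigma^A\text{ is a peak})\le(Cv_N/h)^{h/2}.
\end{equation}
We also record that, for $k\notin U$ and $K^2|U|\le N$,
\begin{equation}\label{eq:unblock}
 \Ps(n_k\ge1\text{ and every blocker of }k\text{ meets }U)\le CpK^2|U|/N,
\end{equation}
since the left side is at most $2u(e^{\beta K|U|/N}-1)$. The same bound holds conditionally on $n_k\ge1$ and on the data of the other directions.

\emph{The case $v=0$.} The sum of~\eqref{eq:nearpeaks} over $h$ tends to zero. Condition on the set $U$ of free directions, which has size $O_\PP(Np)$. The cube spanned by $U$ consists of solutions unless some clause has at least two true literals, all in $U$. Such clauses have intensity $O_\PP(NK^2p^2)=o_\PP(1)$. If a neighbor of the cube in a direction $k\notin U$ is a solution, then every blocker of $k$ meets $U$. By~\eqref{eq:unblock}, this happens for some $k$ with conditional probability $o_\PP(1)$.

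\emph{The case $v>0$.} Now $Np\to\infty$. Call $i<j$ a \emph{swap} if $\sigma_i=-1$, $n_i=1$, $n_j=0$, and the blocker of $i$ contains variable $j$. We show that, up to an event of probability $o(1)$, $\sigma$ is a leader exactly when there is no swap.

Suppose $\sigma^A$ is a lexicographically larger peak with $|A|=h\le2\delta N$. By~\eqref{eq:nearpeaks}, it is enough to treat each fixed $h$. If the clauses of rank at least two cover $A$ without forming a perfect matching, then some set of at most $h+1$ of them has $\sum(\text{rank}-1)\ge(h+1)/2$. To see this, take a minimal cover, and add one more clause if that cover is a perfect matching. The total probability of this event over $|A|=h$ is at most
\[
 (4Np)^hK^{O_h(1)}N^{-(h+1)/2}=o(1).
\]
Otherwise let $i=\min A$, and let $j$ be its partner in the matching. Then $\sigma_i=-1$, and the matching clause is the only possible blocker of $i$ or $j$. It must block $i$, so $(i,j)$ is a swap.

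Conversely, let $(i,j)$ be a swap. The blocker of $i$ at $\sigma$ blocks $j$ at $\sigma^{\{i,j\}}$. Hence $\sigma^{\{i,j\}}$ is a larger peak, unless some clause has true literals exactly at $i$ and $j$, or all blockers of some other blocked direction meet $\{i,j\}$. By~\eqref{eq:unblock}, these exceptions have conditional probability $O(K^2/N+K^2p)=o(1)$. The expected number of swaps is $O(1)$, so the claimed equivalence follows.

It remains to compute the probability that there is no swap. The number of free directions is $(1+o_\PP(1))Nu/2$. By Chebyshev's inequality, the number of pairs $i<j$ with $(\sigma_i,n_i)=(-1,1)$ and $n_j=0$ is
\[
 (1+o_\PP(1))\frac{N^2}2\cdot\frac{\beta u}2\cdot\frac u2 .
\]
Condition on all $(\sigma_i,n_i)$. The blocker of such an $i$ contains a later free direction with probability $(1+o_\PP(1))K/N$ times the number of those directions. These events are independent, and their probabilities are uniformly small. Their probabilities sum to $(1+o_\PP(1))NK\beta u^2/8=\theta_N+o_\PP(1)$, which proves the lemma.
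\end{proof}

Let $\mathcal T=\{|\Pi_t-t|\le K\sqrt t\}$, and define
\[
 W_d=w^{-1}e^{p\Pi_t}\ind_{\mathcal T}\,\#\{\text{leaders with $d$ free directions}\},\qquad W=\sum_dW_d .
\]
For $s=\pm t^{-1/2}$ we have $tqe^p(e^s-1)-st=O(1)$ and $N|u_{p+s}-u|=o(1)$. Hence $e^{-st}w(p+s)=O(w)$, and $\mathcal T^c$ carries only an $O(e^{-K})$ fraction of $w$. Lemma~\ref{lem:leaders} therefore gives
\begin{equation}\label{eq:firstW}
 \E W_d\le\pi_d,\qquad \E W=e^{-\theta_N}+o(1).
\end{equation}
On the other hand, Proposition~\ref{prop:quadratic} gives, with high probability,
\begin{equation}\label{eq:Wlaw}
 W=(e^{\alpha_N}/w)\,e^{Q+o_\PP(1)}.
\end{equation}
Since $\E W\le1$ and $Q$ is tight, $e^{\alpha_N}=O(w)$.

\subsection{Pairs of leaders}
\begin{lemma}\label{lem:second}
Uniformly in $d,d'$,
\[
 \E W_dW_{d'}\le\pi_d\pi_{d'}e^{CK^2p(d+d')+C\sqrt{v_N}+o(1)}+e^{-\delta N}+\ind_{\{d=d'\}}C\pi_d/L .
\]
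\end{lemma}
\begin{proof}
On $\mathcal T$ we have $p\Pi_t\le pt+b\le\alpha_N-\ln L$, so $w^{-1}e^{p\Pi_t}\le C/L$. Pairs of equal leaders thus give the last term.

Distinct leaders are peaks at distance $h>2\delta N$. For them, drop $\mathcal T$ and pass to time $t'=te^{2p}$. The weighted probability that two given assignments are solutions is
\begin{equation}\label{eq:weightedpair}
 e^{t(e^{2p}-1)-pt'(2-\rho(h))}=\exp\{-2tp^2+pt'\rho(h)+o(1)\}.
\end{equation}
By~\eqref{eq:logw}, a noncentral shell contributes at most $\exp\{Ng(h/N)+O(Np)\}$. By Lemma~\ref{lem:entropy}, these shells contribute at most $e^{-\delta N}$ in total.

For a central pair, $\rho(h)\le p(1+2K|R|)$. So~\eqref{eq:weightedpair} is at most
\begin{equation}\label{eq:centralweight}
 \exp\{-tp^2+2NpK|R|+o(1)\}.
\end{equation}
Condition on both assignments being solutions. Call a blocker at one of them \emph{private} if it has at least two true literals under the other. This holds if two of its other $K-1$ variables lie in the disagreement set, which fails with probability $O(Kp)$. The $2N$ families of private blockers are disjoint, and each is empty with probability between $u_{2p}$ and $u_{2p}e^{CK^2p}$. The number $n_0$ of other blockers is an independent Poisson variable of mean $O(NK^2p)$. These block at most $2n_0$ directions at the two assignments together.

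It follows that the two sets of free directions equal given sets $U,U'$, of sizes $d,d'$, with probability at most
\begin{multline}\label{eq:freesets}
 (u_{2p}e^{CK^2p})^{d+d'}\,\E(1-u_{2p})^{2N-d-d'-2n_0}\\
 \le(ue^{CK^2p})^{d+d'}(1-u)^{2N-d-d'}e^{Cv_N+o(1)}.
\end{multline}
Here we used $0\le N(u-u_{2p})=O(NKp^2)=o(1)$.

The two peaks must equal $+1$ on $U$ and $U'$, respectively. There are $2^{2N-d-d'}$ such pairs of assignments. For a uniform one, $NR$ is $|U\cap U'|$ plus a sum of at most $N$ independent fair signs. The average of $e^{2NpK|R|}$ is therefore at most $e^{2Kpd+C\sqrt{v_N}}$. Multiply~\eqref{eq:centralweight} by~\eqref{eq:freesets}, sum over assignments and over $U,U'$, and compare with
\[
 w\pi_d=2^Ne^{-tp^2/2+o(1)}\binom Nd(u/2)^d(1-u)^{N-d}.\qedhere
\]
\end{proof}

\subsection{The centering and the cluster sizes}\label{sec:centering}
\begin{proposition}\label{prop:center}
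If~\eqref{eq:standing} holds and $v_N\to v<\infty$, then $\alpha_N=pm_N+o(1)$. If $v=0$, then a $1-o_\PP(1)$ fraction of the classes of $S(t_1)$ are subcubes, and the empirical law of their dimensions is within $o_\PP(1)$ of $\Poi(a_N/2)$ in total variation.
\end{proposition}
\begin{proof}
We have $\sum_d\pi_de^{CK^2pd}=e^{O(v_N)}$, so Lemma~\ref{lem:second} gives $\E W^2=O(1)$. Thus $W$ is uniformly integrable. Along a subsequence on which $e^{\alpha_N}/w\to r$, equation~\eqref{eq:Wlaw} gives $W\Rightarrow re^{\sqrt vZ}$, and hence $\E W\to re^{v/2}$. Comparing with~\eqref{eq:firstW} and~\eqref{eq:logw}, we obtain
\begin{equation}\label{eq:alpha}
 \alpha_N=N\ln2-\tfrac12tp^2-\tfrac12Nu-\theta_N-\tfrac12v_N+o(1).
\end{equation}
In particular $\alpha_N=N\ln2+O(Np)$. By the definition of $\alpha_N$, this means $pt=N\ln2+O(Np+\ln N+b)$. Since $Kp(Np+\ln N+b)\to0$, it follows that
\[
 tp^2=Np\ln2+o(1),\qquad Nu=Np+o(1).
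\]
Substitution in~\eqref{eq:alpha} gives $\alpha_N=pm_N+o(1)$.

Let $v=0$, and let $\mathcal D=\{d:\pi_d\ge N^{-2}\}$. The $\pi$-mass of $\mathcal D$ tends to one. For $d\in\mathcal D$ we have $d=O(Np+\ln N)$, so Lemma~\ref{lem:second} gives $\E W_d^2\le(1+o(1))\pi_d^2$ uniformly. By~\eqref{eq:firstW},
\[
 \sum_{d\in\mathcal D}\frac{\E(W_d-\pi_d)^2}{\pi_d}\le2+o(1)-2\sum_{d\in\mathcal D}\E W_d=o(1).
\]
Cauchy--Schwarz on $\mathcal D$, and $\E W_d\le\pi_d$ elsewhere, now give $\E\sum_d|W_d-\pi_d|\to0$.

By Lemma~\ref{lem:leaders}, the leaders that violate the last assertion of that lemma contribute $o(1)$ to $\E W$. In a regular solution set, every other leader is the only peak of its class. That class is then connected, and so it is the subcube spanned by the free directions of its leader. Finally, the binomial law $(\pi_d)$ is within $O(u+Nu^2+N|u-p|)=o(1)$ of $\Poi(Np/2)$.
\end{proof}

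\subsection{Completion of the proofs}\label{sec:completion}
We now assume only $K\to\infty$. By passing to subsequences, we may suppose that $v_N$ converges in $[0,\infty]$, and that either $a_N\to0$ or~\eqref{eq:standing} holds.

\begin{proof}[Proof of Theorems~\ref{thm:boundary} and~\ref{thm:window}, and of sufficiency in Theorem~\ref{thm:criterion}]
Suppose first that $a_N\to0$. Then $v_N\to0$ and $pm_N=N\ln2+o(1)$, so~\eqref{eq:critical} gives $\E X_M\to\lambda$. In this situation \cite[Theorem~2.2]{LZ} states that $X_M\Rightarrow\Poi(\lambda)$ and $\E X_M(X_M-1)\to\lambda^2$. Any two assignments are both solutions with probability at least $(1-2p)^M\sim q^{2M}$. Hence the pairs at distance greater than $N/4$ already contribute $\lambda^2-o(1)$ to the factorial moment. The remaining pairs contribute $o(1)$, so $Y_M=X_M$ with high probability. Each $D_j$ is zero with high probability, and the counting assertions follow. Taking $M=\lfloor m_N+x/p\rfloor$ gives $p(T-m_N)\Rightarrow G$. Thus Proposition~\ref{prop:window} also holds in this case, with $\alpha_N=pm_N$.

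Next suppose that~\eqref{eq:standing} and~\eqref{eq:critical} hold and that $v_N\to v<\infty$. Put $n=M-\Pi_{t_1}$. By Propositions~\ref{prop:quadratic} and~\ref{prop:center},
\[
 Y(t_1)e^{-pn}=\lambda e^{Q+o_\PP(1)}\Rightarrow\lambda e^{\sqrt vZ}.
\]
In particular $n>0$ with high probability, and $K\delta pn\to0$ in probability. Apply Lemma~\ref{lem:death} conditionally on the formula at time $t_1$. This proves Theorem~\ref{thm:boundary}. If $v=0$, the lemma also shows that, up to $o(1)$ in total variation, $S_M$ consists of $\Poi(\lambda)$ intact classes of $S(t_1)$, chosen uniformly. Since $Y(t_1)\to\infty$ in probability, they may be sampled with replacement. Proposition~\ref{prop:center} then gives the subcube assertion and~\eqref{eq:compound}.

Finally, every subsequential limit of $(G+\sqrt{v_N}Z)/(1+\sqrt{v_N})$ has a continuous, strictly increasing distribution function. Comparing medians in Proposition~\ref{prop:window} therefore gives $p\widetilde m_N-\alpha_N=o(1+\sqrt{v_N})$, and~\eqref{eq:window} follows. For bounded $v_N$, Proposition~\ref{prop:center} allows us to use $m_N$ instead.
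\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coexist} and of necessity in Theorem~\ref{thm:criterion}]
Suppose that $v_N\to\infty$, so that~\eqref{eq:standing} holds. If $\calE$ holds at time $t_1$ and $Y_M=1$, then $M>\Pi_{t_1}$, so $S_M$ is regular. Given that $S_M$ is regular with one class, each later clause is false on the whole class with probability at least $p/2$. Hence
\[
 \PP(Y_M=1)\le o(1)+2\,\PP(M<T\le M+\lceil2/p\rceil)=o(1),
\]
uniformly in $M$, by Proposition~\ref{prop:window}. An unbounded sequence $v_N$ therefore rules out both coexistence and a Poisson limit.

If $v_N$ is bounded, take $M=\lfloor m_N\rfloor$. Theorem~\ref{thm:boundary}, applied along subsequences, gives coexistence.

It remains to exclude $Y_M\Rightarrow\Poi(\lambda)$ when $v_N\to v\in(0,\infty)$. Such convergence would give $\PP(S_M=\emptyset)\to e^{-\lambda}\in(0,1)$, so $p(m_N-M)$ would be bounded by Theorem~\ref{thm:window}. Along a further subsequence, Theorem~\ref{thm:boundary} gives a mixed Poisson limit with a nonconstant mean. The variance of that law exceeds its expectation, so it is not Poisson.
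\end{proof}

\section{Discussion}
\subsection{The two width boundaries}
At $K=\log_2N+O(1)$ the last solutions acquire free directions. This ends the Poisson law for solutions, but clusters still survive independently. The cluster law changes only when $Q$ has fluctuations of order one. Since $2Q/p^2=|\Delta|^2-K\Pi_t$, this statistic measures the total imbalance between positive and negative occurrences. In units of clauses its standard deviation is asymptotic to $(\ln2)K\sqrt{N/2}$, whereas the extinction of the last few clusters takes order $2^K$ clauses. The second boundary is where these scales meet.

\subsection{The center at smaller widths}
When $v_N\to\infty$, Theorem~\ref{thm:window} gives the width and shape of the transition, but no explicit center at that precision. It would be natural to compare $\med(T)$ with $N$ times the fixed-width threshold density, uniformly in $K$. Our theorems also do not cover fixed $K$. The bound on $\Var\Psi$ is then smaller than $\Var Q$ only by a factor of order $K^{-2}$, so the remainder cannot be discarded.

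\section{Conclusion}
For $K\to\infty$, the scale $NK^24^{-K}$ governs the end of satisfiability. The cluster count has a Poisson limit exactly when this scale vanishes, and the critical solution count is then compound Poisson. A finite positive limit gives a Poisson--lognormal cluster count. When the scale diverges, the transition is Gaussian with width of order $K\sqrt N$.

\end{document}
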